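\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spt}{\mathrm{spt}\,}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Superconvergence and spurious holes of inner approximations
of the region of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korda, Henrion and Jones approximate the region of attraction (ROA) of a
polynomial system from inside by the sets $\{w_k<1\}$, where the polynomial
$w_k$ solves a semidefinite program of order $k$. We ask how much of the ROA
these optimal sets miss, and where. Suppose that the constraint set is a ball
and that the ROA is a nondegenerate region in its interior, with corners and
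active state constraints allowed. We prove that the $L^1$ error of $w_k$ is
exactly of order $1/k$, whereas the volume error of the set is
$O(k^{-2}\log^6k)$. No exponent larger than 2 is valid in all dimensions. The
obstruction is a focusing effect. Already for $\dot x=-x$ in dimension three,
the optimal set omits the equilibrium for a positive proportion of all orders.
From dimension four on, its number of connected components is unbounded,
although the ROA is a ball.
\end{abstract}

\section{Introduction}

The region of attraction (ROA) of a constrained system consists of the initial
states whose trajectories respect the constraints and lie in a target set at
the final time. Complementing the outer approximations of~\cite{roa}, Korda,
Henrion and Jones~\cite{khj} gave a hierarchy of semidefinite programs (SDPs)
for inner approximations. The SDP of order $k$ minimizes the integral of a
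polynomial $w_k$ of degree $2k$ that is certified to majorize the indicator
function of the complement of the ROA. Its output is the set $\{w_k<1\}$. Both
the polynomials and the sets converge, and Section~7.1 of~\cite{khj} remarks
that in an experiment the sets do somewhat better.

Later quantitative work concerns the optimal values of such hierarchies. Rates
$O(1/\log\log k)$ for optimal control and volume computation were obtained
in~\cite{ocp,vol} and improved to powers of $k$ in~\cite{stl,st}. These results
rest on effective versions of Putinar's theorem, whose optimal form for a fixed
polynomial is now known~\cite{opt,zg}. The usual passage from functions to
sets~\cite{khj,jones} controls the volume error by the $L^1$ error. As we shall
see, the latter is of order $1/k$, so this route cannot give more than $1/k$.

In this paper we study the sets directly. Under a nondegeneracy assumption we
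show that their volume error is $O(k^{-2}\log^6k)$, with no change to the SDP
(Theorem~\ref{thm:main}). We then show that the missing states need not be near
the boundary of the ROA. They can form concentric shells around a stable
equilibrium, of total volume at least $ck^{-2n/(n-1)}$ in dimension $n\ge4$
(Theorem~\ref{thm:holes}). To our knowledge, neither effect has been
established before.

The main idea is that the discontinuity of the indicator function has a fixed
price of order $1/k$, and that every missed state is paid for \emph{in
addition} to this price. This follows from the integrality of a count of
quadrature nodes. We then construct a sum-of-squares certificate that pays the
fixed price and almost nothing else.

Several ingredients are classical. The optimal profile across a jump is
Beurling's function~\cite{vaaler}. Related extremal problems with rotational
symmetry are solved in~\cite{hv,cl}, and majorants of the right order for
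general sets, without sharp constants or certificates, are built
in~\cite{cgt}. Approximating the factors of a nonpolynomial sum of squares and
absorbing the residual is a known device; see, e.g.,~\cite{zg}. Our example
uses the Chebyshev--Markov--Stieltjes polynomials. Its behavior is an analogue
of the Pinsky phenomenon~\cite{pinsky}, the failure of Fourier inversion for
the indicator function of a ball at its center in dimension at least three.

\section{Problem statement}

Consider the system
\[
\dot x(t)=f(t,x(t)),\qquad x(t)\in\R^n,\quad t\in[0,T],
\]
with polynomial $f$, and write $x(t\mid y)$ for the trajectory starting at $y$.
The constraint set and the target set are
\[
X=\{g_X>0\},\quad g_X(x)=1-|x|^2,\qquad X_T=\{g_T>0\},\quad g_T\in\R[x].
\]
Ellipsoidal constraints reduce to this case by an affine change of variables.

\subsection{Region of attraction}

Put $G(t,y)=g_X(x(t\mid y))$ and $G_T(y)=g_T(x(T\mid y))$. The ROA is the open
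set
\[
X_0=\{y\in X:\ G(t,y)>0\ \ \forall\,t\in[0,T],\ \ G_T(y)>0\},
\]
and $X_0^c=X\setminus X_0$. The flow is defined and analytic for $t\in[0,T]$
and $y$ near the closure of $X_0$.

Every $y\in\partial X_0$ has at least one \emph{contact}. A \emph{grazing
contact} is a time $t$ with $G(t,y)=0$; its normal is $\nabla_yG(t,y)$. A
\emph{terminal contact} occurs if $G_T(y)=0$; its normal is $\nabla G_T(y)$.
The following is assumed throughout.

\begin{assumption}\label{ass}
(i) The set $X_0$ is nonempty, the closures of $X_0$ and $X_T$ lie in $X$, and
$\nabla g_T\ne0$ on $\{g_T=0\}$.
(ii) At each $y\in\partial X_0$, grazing contacts satisfy $\partial_t^2G>0$,
and the normals of the contacts are nonzero and pairwise linearly independent.
\end{assumption}

Given (i), part (ii) is automatic if there are no grazing contacts. It also
allows active constraints and corners. For example, $f=(3-6t,0)$, $T=1$ and
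$g_T=\frac14-|x|^2$ give the lens
$X_0=\{|x|<\frac12\}\cap\{|x+(\frac34,0)|<1\}$.

\subsection{Inner approximations}

Let $Q_k(g_1,g_2,\dots)$ be the set of polynomials
$\sigma_0+\sum_j\sigma_jg_j$ in which the $\sigma_j$ are sums of squares and
all terms have degree at most $2k$. Let $\theta=t(T-t)$ and
$\mathcal Lv=\partial_tv+\nabla_xv\cdot f$, and let $\lambda$ be the Lebesgue
measure. The dual SDP of~\cite{khj} is\footnote{The multipliers in the first
constraint on the second line depend on $(t,x)$, as dictated by the primal SDP
of~\cite{khj}.}
\begin{align}
d_k^*=\inf\ &\int_Xw\,d\lambda\quad\text{over }v\in\R_{2k}[t,x],\
w\in\R_{2k}[x]\nonumber\\
\text{s.t. }\ &v\in Q_k(\theta)+g_X\R_{2k-2}[t,x],\quad
v(T,\cdot)\in Q_k(g_X,-g_T),\quad -\mathcal Lv\in Q_k(\theta,g_X),
\label{cv}\\
&w-v(0,\cdot)-1\in Q_k(g_X),\quad w\in Q_k(g_X).\label{cw}
\end{align}
Let $I$ be the indicator function of $X_0^c$. Every feasible $w$ satisfies
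$w\ge I$ on $X$ \cite[Lemma~1]{khj}. Hence $\{x\in X:w(x)<1\}$ is an inner
approximation of $X_0$, and the set it misses is
\[
E(w)=\{x\in X_0:\ w(x)\ge1\}.
\]
Our aim is to estimate $E(w)$ for optimal $w$. The results also cover nearly
optimal $w$, so attainment of the infimum is not needed. They involve the
weighted surface measure
\begin{equation}\label{nu}
d\nu=\sqrt{1-(x\cdot\mathbf n)^2}\,dS\quad\text{on }\partial X_0,
\end{equation}
where $\mathbf n$ is the unit normal and $dS$ is the $(n-1)$-dimensional area.

\section{Localization}

In this section we cut the state space into patches and show how functions
living on a patch are turned into polynomials and certificates.

\paragraph{Notation} The order $k$ is always sufficiently large. Positive
constants $c,C$ depend only on the problem data. We put
\[
\ell=\log k,\qquad N=\lceil\ell^{2.4}\rceil,\qquad r_*=4\ell^3/k.
\]
A quantity is \emph{moderate} if it is at most $\exp(C\ell^{2.3})$, and
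\emph{negligible} if it is $O(k^{-p})$ for every $p$. A moderate multiple of
$e^{-N}$ is negligible. The indicator function of $[0,\infty)$ is $H$. The
\emph{type} of an entire function is its exponential type.

We use three classical facts.
\begin{itemize}
\item By Markov's inequality, a polynomial of degree $2k$ with bounded
$L^1(X)$ norm is bounded by $k^C$ on $\bar X$, together with its first two
derivatives.
\item By the Markov--Luk\'acs theorem, a polynomial of degree at most $2j$ that
is nonnegative on $[a,b]$ lies in $Q_j((z-a)(b-z))$.
\item By Akhiezer's theorem \cite[Section~7.5]{boas}, an entire function of
type at most $2\omega$ that is bounded and nonnegative on $\R$ equals $|F|^2$
there, with $F$ entire of type at most $\omega$.
\end{itemize}

An \emph{amplitude at scale} $r\le1$ is a compactly supported function with
\[
|\partial^\alpha a|\le C^{|\alpha|+1}r^{-|\alpha|}(\alpha!)^{6/5}
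\qquad\text{for all }\alpha .
\]
An analytic function, map or differential operator is \emph{fixed} if it comes
from a finite list independent of $k$ and is used on a compact subset of its
domain that is also independent of $k$. After rescaling by $r$, the standard
properties of Gevrey classes \cite[Sections~1.4 and~8.4]{hor} give the
following. Cutoff amplitudes exist. Amplitudes are stable under products and
under composition with fixed maps. They are stable under multiplication by
fixed functions, and by $(r/g)^{1/2}$ if $g$ is fixed and $g\ge cr$ on the
support. A product of fixed operators of total order $j\ge1$ maps an amplitude
to a function bounded by $(Cj^{6/5}/r)^j$.

Finally, we identify $X$ with the upper half of the unit sphere $S^n$ through
$x\mapsto(x,\sqrt{1-|x|^2})$. In the spherical metric a covector $\xi$ has
squared length $|\xi|^2-(x\cdot\xi)^2$. Along a great circle, a polynomial in
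$x$ of degree $2k$ is a trigonometric polynomial of degree at most $2k$.

\subsection{Patches}

Let $y_0\in\partial X_0$. Its grazing contacts are finitely many and lie in
$(0,T)$. By the implicit function theorem, each is the center of an interval on
which, for $y$ near $y_0$,
\begin{equation}\label{graze}
G(t,y)=h(y)+(t-t_*(y))^2u_*(t,y),\qquad u_*>0,
\end{equation}
with analytic $h,t_*,u_*$. For a terminal contact put $h=G_T$. This gives one
function $h_j$ per contact, and $\nabla h_j(y_0)$ is its normal.

Choose a closed ball around $y_0$ on which these gradients remain nonzero and
pairwise independent, $G>0$ outside the open middle halves of the intervals,
and $G_T>0$ unless $G_T$ is one of the $h_j$. In this ball,
$X_0=\{h_j>0\ \forall j\}$. Fix finitely many such balls, called charts, whose
concentric halves cover $\partial X_0$. Let $Z$ be the union over all charts of
the sets $\{h_j=h_{j'}=0\}$ with $j\ne j'$, and put
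$d(x)=\min\{1,\dist(x,Z)\}$. Independence of the gradients implies that the
$r$-neighborhood of $Z$ has volume $O(r^2)$. It also implies that
\begin{equation}\label{sep}
h_j(y)=0\ \Longrightarrow\ h_{j'}(y)\ge c\,d(y)\quad(j'\ne j)
\end{equation}
for $y\in\partial X_0$ in the half of a chart.

Take a large constant $\Lambda$ and then a small constant $c_0$. The function
$r(x)=\max\{r_*,c_0d(x)\}$ is $c_0$-Lipschitz. Whitney's construction covers
$\R^n$ by balls $B(x_i,r_i)$, $r_i=r(x_i)$, such that the balls
$B_i=B(x_i,\Lambda r_i)$ have bounded overlap and have comparable radii when
they meet. Take a cutoff for each ball and divide by the square root of the sum
of their squares. This gives amplitudes $\chi_i$ at scale $r_i$ with
\[
\spt\chi_i\subset B(x_i,2r_i),\qquad\sum_i\chi_i^2=1 .
\]
We keep the patches whose supports meet $\bar X$. At most $Cr^{2-n}$ of them
have $r_i\in[r,2r]$, so
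\begin{equation}\label{count}
\sum_ir_i^{n-2}\le C\ell .
\end{equation}

Patch $i$ is a \emph{corner} patch if $r_i=r_*$. Otherwise it is a \emph{face},
\emph{inner} or \emph{outer} patch according as $B(x_i,3r_i)$ meets
$\partial X_0$, lies in $X_0$, or does neither.

Consider a face patch. For small $c_0$, the ball $B_i$ lies in $X$ and in a
chart. By~(\ref{sep}), all the $h_j$ but one, say $h$, are at least $r_i$ on
$B_i$. Let $\tau_i$ be the signed spherical distance to $\{h=0\}$, with sign
chosen so that
\begin{equation}\label{tau}
\tau_i=-uh,\quad u>0\text{ fixed and analytic}.
\end{equation}
Then $I=H(\tau_i)$ on $B_i$. Each point of $B_i$ lies on a great circle normal
to $\{h=0\}$ at a foot point $y$. In the coordinates $(y,\tau)$,
\[
d\lambda=J(y,\tau)\,d\nu(y)\,d\tau,\qquad J(y,0)=1,
\]
where $J>0$ is fixed and analytic and $\nu$ is given by~(\ref{nu}) on
$\{h=0\}$. The Euclidean and spherical metrics are comparable near the closure
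of $X_0$. We can therefore choose $\Lambda$ so that $\spt\chi_i$ and its foot
points lie in the concentric half $\frac12B_i$.

\subsection{Polynomials and certificates}

Part (b) of the next lemma is the delicate one, since it wastes only
$2\ell^3/r$ of the $k$ available degrees.

\begin{lemma}\label{lem:approx}
Let $a$ be an amplitude at scale $r\ge r_*$ and $\tau$ a fixed real analytic
function. Let $F$ be entire of type at most $\omega$, with $M=\sup_\R|F|$
moderate.
\begin{itemize}
\item[(a)] If $\omega=o(k)$, then $aF(\tau)$ is within $e^{-N}$ of a complex
polynomial of degree at most $k/4$ in $C^1([0,T]\times[-1,1]^n)$.
\item[(b)] If $a=\chi_i$, $r=r_i$ and $\tau=\tau_i$ for a face patch, and
$\omega\le k-2\ell^3/r$, then $aF(\tau)$ is within $e^{-N}$ of a complex
polynomial of degree at most $k$ in $C(\bar X)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $\omega\ge k/\ell$. Parametrize each side of the box by a
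cosine. This gives an even periodic function of the same form. Since
$|F(z)|\le Me^{\omega|\mathrm{Im}\,z|}$, Cauchy's estimate on discs of radius
$N/\omega$ bounds the $j$-th derivative of $F(\tau)$ in any one variable by
$Me^{CN}\omega^j$ for $j\le N$. The $N$-th derivative of $aF(\tau)$ is thus at
most
\[
MC^N(\omega+N^{6/5}/r)^N=M\,(o(k))^N .
\]
Hence a Chebyshev coefficient whose largest index is $j$ is at most
$M(o(k)/j)^N$. Discarding those with $j>k/(4n+4)$ causes a $C^1$ error of at
most $Mk^C(o(1))^N\le e^{-N}$.

(b) Apply the Paley--Wiener theorem to $F(z)\sin z/z$ and absorb
$\tau/\sin\tau$ into $a$. Then $aF(\tau)$ becomes a superposition, of moderate
total mass, of functions $ae^{i\xi\tau}$ with $|\xi|\le k-\ell^3/r$. Extend
these evenly to $S^n$, and let $\nabla$ and $\Delta$ be the spherical gradient
and Laplacian. Because $|\nabla\tau|=1$,
\[
(\Delta+\xi^2)^N(ae^{i\xi\tau})
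=e^{i\xi\tau}\big(i\xi(2\nabla\tau\cdot\nabla+\Delta\tau)+\Delta\big)^Na .
\]
As $N^{6/5}/r\le k$, the right-hand side is at most $(CkN^{6/5}/r)^N$. On
spherical harmonics of degree $j>k$, the operator $\Delta+\xi^2$ is a scalar of
modulus at least $j^2-\xi^2\ge j\ell^3/r$. The component of degree $j$ of
$ae^{i\xi\tau}$ therefore has supremum at most $Cj^n(C\ell^{-0.12}k/j)^N$.
Discarding all $j>k$ again costs $Mk^C(o(1))^N$. What remains is even in
$x_{n+1}$, so it is a polynomial of degree at most $k$ in $x$.
\end{proof}

The approximation errors will be absorbed as follows.

\begin{lemma}\label{lem:absorb}
If $e\in\R_{2k}[x]$ and $|e|\le1$ on $\bar X$, then $k^C+e\in Q_k(g_X)$. If
$e\in\R_k[t,x]$ and $|e|\le1$ on $[0,T]\times\bar X$, then
$k^C+e\in Q_k(\theta,g_X)$.
\end{lemma}

\begin{proof}
Let $K(\xi\cdot\eta)$ be the reproducing kernel of the polynomials of degree at
most $2k$ on $S^n$, for the uniform probability measure. Then $\deg K=2k$,
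$|K|\le K(1)\le k^C$ on $[-1,1]$, and
\[
K(1)+e(\xi)=\int\big(K(1)+e(\eta)K(\xi\cdot\eta)\big)\,d\eta .
\]
On the sphere, $1-(\xi\cdot\eta)^2=\sum_{i<j}(\xi_i\eta_j-\xi_j\eta_i)^2$. By
the Markov--Luk\'acs theorem each integrand, and hence the integral, equals on
$S^n$ a sum of squares of polynomials of degree at most $k$. Write these as
$A(x)+x_{n+1}B(x)$ and average over the sign of $x_{n+1}$. Each square becomes
$A^2+g_XB^2$, which proves the first claim.

For the second, write $e=\sum_{j\le k}2T_j(t)e_j(x)$ in the Chebyshev basis of
$[0,T]$, so that $|e_j|\le1$ on $\bar X$. We have
\[
2+2T_je_j=(T_j+e_j)^2+(1-T_j^2)+(1-e_j^2).
\]
The middle term is $\theta$ times a square, and the first claim applies to the
last term.
\end{proof}

\section{Primal bound}

In this section we bound the objective from below by testing $w$ against
discrete measures on the great circles normal to $\partial X_0$. Each missed
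node adds a whole quadrature weight to the objective. Shifting the nodes, on
the other hand, frees only a fraction of one weight. This is the source of the
term $\lambda(E(w))$ in the following result.

\begin{theorem}\label{thm:primal}
Every $w\in\R_{2k}[x]$ with $w\ge I$ on $X$ satisfies
\[
\int_Xw\,d\lambda\ \ge\ \lambda(X_0^c)+\frac{\pi\,\nu(\partial X_0)}{2k}
+c\,\lambda(E(w))-C\frac{\log^4k}{k^2}.
\]
\end{theorem}

\begin{proof}
The claim is trivial if $\int_Xw\,d\lambda>\lambda(X)+1$, so we may assume
$w\le k^C$ on $\bar X$. Write $E=E(w)$ and
\[
D(\rho)=\int_X\rho\,(w-I)\,d\lambda-\frac\pi{2k}\int_{\partial X_0}\rho\,d\nu .
\]
We need a lower bound for $D(1)$.

\emph{One great circle.} Let $\rho\ge0$ be an amplitude at scale $r=r_i$
supported in the ball $B_i$ of a face patch. Fix a foot point $y$. Let
$W(\tau)$ be the restriction of $w$ to the normal great circle, and let
$R(\tau)=(\rho J)(y,\tau)$, extended by zero to $\R$. Take the nodes
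\[
z_j=\delta(j-\vartheta),\quad j\in\mathbb Z,\qquad
\delta=\frac{\pi}{k+\ell^3/r},\quad 0<\vartheta<1 .
\]
The frequencies of $W$ lie in $[-2k,2k]$, at distance at least $2|m|\ell^3/r$
from $2\pi m/\delta$ for each integer $m\ne0$. Moreover
$|\hat R(\xi)|\le(CN^{6/5}/(r|\xi|))^N$. By Poisson summation,
$\delta\sum_j(RW)(z_j)-\int RW$ is negligible. Since $\int|R''|\le C/r$, the
midpoint rule gives
\[
\delta\sum_{j\ge1}R(z_j)=\int_0^\infty R
-\delta\big(\tfrac12-\vartheta\big)R(0)+O(\delta^2/r).
\]
Put $e=\int R(W-H)-\frac\delta2R(0)+C\delta^2/r$, with $C$ large enough.
Subtracting the two quadrature formulas yields
\begin{equation}\label{quad}
0\le\delta\sum_jR(z_j)(W-H)(z_j)\le e+(1-\vartheta)\,\delta R(0).
\end{equation}
Letting $\vartheta\to1$ shows that $e\ge0$.

Suppose $R(0)>0$ and let $E_y=\{\tau<0:W(\tau)\ge1,\ R(\tau)\ge R(0)\}$. Each
node in $E_y$ contributes at least $\delta R(0)$ to~(\ref{quad}), and the
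number of such nodes is an integer. Averaging over $\vartheta$ bounds the
length of $E_y$:
\begin{equation}\label{floor}
|E_y|\le\delta\int_0^1\Big\lfloor\frac e{\delta R(0)}+1-\vartheta\Big\rfloor
d\vartheta=\frac e{R(0)} .
\end{equation}

\emph{One patch.} We have $\delta/2=\pi/(2k)+O(\ell^3/(rk^2))$, and the
relevant foot points have measure $O(r^{n-1})$. Integrating $e\ge0$ over them
gives
\begin{equation}\label{loc1}
D(\rho)\ge-C\ell^3r_i^{n-2}/k^2 .
\end{equation}
Now let $\rho_i=\zeta_i/J$, where $\zeta_i\ge0$ is a cutoff amplitude supported
in $B_i$ and equal to one on $\frac12B_i$. For this weight, $R(\tau)=R(0)=1$ at
every point of $\spt\chi_i$. Integrating~(\ref{floor}) gives
\begin{equation}\label{loc2}
D(\rho_i)\ge c\int_E\chi_i^2\,d\lambda-C\ell^3r_i^{n-2}/k^2 .
\end{equation}

\emph{Summation.} By bounded overlap there is a constant $c_1>0$ such that
$\omega=1-c_1\sum_{\rm face}\rho_i\ge\frac12$. Each $\omega\chi_i^2$ is an
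amplitude at scale $r_i$, and
\[
D(1)=c_1\sum_{\rm face}D(\rho_i)+\sum_iD(\omega\chi_i^2).
\]
Use~(\ref{loc2}) in the first sum and~(\ref{loc1}) for the face patches in the
second. For the other patches, $w-I\ge1$ on $E$ gives
\[
D(\omega\chi_i^2)\ge\frac12\int_E\chi_i^2\,d\lambda
-\frac\pi{2k}\int_{\partial X_0}\chi_i^2\,d\nu .
\]
The last term vanishes for inner and outer patches. For corner patches it is
$O(r_*^{n-1}/k)=O(\ell^3r_i^{n-2}/k^2)$. By~(\ref{count}) we conclude that
$D(1)\ge c\lambda(E)-C\ell^4/k^2$.
\end{proof}

\section{Dual bound}

In this section we construct a feasible pair whose objective matches the first
two terms of Theorem~\ref{thm:primal}. Across a face, $w$ will follow
Beurling's function
\[
b(z)=\sin^2z\,\Big(\frac1{\pi z}+\sum_{j\ge0}\frac1{(z-\pi j)^2}\Big).
\]
It is entire of type 2 and satisfies~\cite{vaaler}
\begin{equation}\label{beur}
0\le b-H\le\frac{\sin^2z}{z^2},\qquad\int_\R(b-H)=\frac\pi2,\qquad
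b(0)=1,\quad b'(0)=\frac1\pi .
\end{equation}

The obvious choice of $v$ is $w-1$ transported by the flow. But the flow can
compress the oscillations of $w$, and this would raise the degree by a constant
factor. We avoid the loss by letting $v$ be very negative inside the ROA, which
allows it to oscillate slowly.

Call $\psi$ a \emph{slow profile} if $\psi(z)=z|\varphi(z)|^2$ on $\R$, where
$\psi$ and $\varphi$ are entire of type $o(1)$ and have moderate suprema on
$\R$.

\begin{lemma}\label{lem:slow}
Let $C_1$ be a constant and $a\in[1/C_1,C_1]$. Suppose that $F\ge H-1$ on $\R$
and that $F(z)\ge az-C_1z^2$ for $|z|\le1$. Then there is a slow profile with
$\psi\le F+\varepsilon$ on $\R$, where $\varepsilon$ is negligible.
\end{lemma}

\begin{proof}
Let $A=\ell^{2.4}$ and $j=\lceil\ell^{2.3}\rceil$, and let $y_0\le\frac12$ be a
small positive constant. With $T_j$ the Chebyshev polynomial of $[-1,1]$, put
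\[
y(z)=A\int_0^{z/A}\Big(\frac{\sin2s}{2s}\Big)^2ds,\qquad
P(y)=\frac{T_j(1+(y_0-y)/A)^2}{T_j(1+y_0/A)^2},\qquad \psi=a\,yP(y).
\]
The function $y$ is odd, increasing and of type $4/A$, with $|y|\le\min\{A,|z|\}$
and $|y-z|\le|z|^3/A^2$. Thus $\psi$ has type at most $4(2j+1)/A=o(1)$, and
both $\psi$ and $\psi/z\ge0$ are bounded by $AC^j$. By Akhiezer's theorem,
$\psi$ is a slow profile.

If $y_0\le y\le A$, then $P(y)\le4\exp(-2j\sqrt{y_0/A})$, which is negligible.
So $\psi$ is negligible where $y\ge y_0$, and $F\ge0$ there.

On $(-\infty,y_0]$ the polynomial $P$ is convex, with $P(0)=1$ and
$P(y_0)\le\frac12$. Hence $(P(y)-1)/y\le-1/(2y_0)$ there, that is,
\[
\psi\le a\big(y-y^2/(2y_0)\big)\qquad\text{where }y\le y_0 .
\]
The condition $y\le y_0$ forces $z<1$. For $|z|\le1$ the bound is at most
$az+a(\frac12-\frac1{8y_0})z^2$. For $z<-1$ it is at most $-a/(8y_0)$. Both are
at most $F(z)$ if $y_0$ is small enough in terms of $C_1$.
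\end{proof}

The next lemma is the only place where we construct certificates for the
dynamics.

\begin{lemma}\label{lem:dyn}
Let $\psi$ be a slow profile, let $0<\kappa_i\le2k$, and let the $\tau_i$ be
any functions of the form~(\ref{tau}). Put
\begin{equation}\label{V}
V=\sum_{\rm face}\chi_i^2\,\psi(\kappa_i\tau_i)-\sum_{\rm inner}\chi_i^2 .
\end{equation}
Then there is $v\in\R_k[t,x]$ satisfying~(\ref{cv}) such that $v(0,\cdot)-V$ is
negligible on $\bar X$.
\end{lemma}

\begin{proof}
Drop the index $i$. Each term of $V$ is $\mu\chi^2|F|^2$, where $(\mu,F)$ is
$(\tau,\sqrt\kappa\,\varphi(\kappa\tau))$ or $(-1,1)$. For small $c_0$ we have
$|\mu|\le1$ on $\spt\chi$. We first find identities
\begin{equation}\label{ident}
\mu\chi^2=a_1(t,y)^2+G\,a_2(t,y)=a_3(y)^2-G_T\,a_4(y)^2\qquad(0\le t\le T)
\end{equation}
in which the $ra_j$ are amplitudes at scale $r$ vanishing for
$y\notin\spt\chi$.

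If $G\ge cr$ on $[0,T]\times\spt\chi$, take $a_1=0$ and $a_2=\mu\chi^2/G$. If
$G_T\ge cr$ on $\spt\chi$, take $a_3=\chi\sqrt{\mu+2}$ and
$a_4=\chi\sqrt{2/G_T}$.

Both bounds hold on an inner patch. Indeed, for $y\in\spt\chi$ the ball
$B(y,r)$ lies in $X_0$, and its image under the flow contains
$B(x(t\mid y),cr)$. Moreover, on $X$ and $X_T$ respectively, $g_X$ and $g_T$
are at least a constant times the distance to the boundary.

On a face patch, only the bound belonging to the function $h$ can fail. If
$h=G_T$, take $a_3=0$ and $a_4=\chi\sqrt u$. If $h$ comes from~(\ref{graze}),
let $\beta(t)$ be a cutoff amplitude supported in the corresponding interval
and equal to one on its middle half. Then $G\ge cr$ wherever $\beta\ne1$, and
we take
\[
a_1=\beta\chi\,(t-t_*)\sqrt{uu_*},\qquad
a_2=\chi^2\big((1-\beta^2)\tau/G-\beta^2u\big).
\]
This proves~(\ref{ident}).

Multiply~(\ref{ident}) by $|F|^2$ and sum over the patches. Change variables
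from $(t,y)$ to $(t,x)$ with $x=x(t\mid y)$, and extend by zero. Then $V$
becomes a smooth function $V^\sharp$ with $V^\sharp(0,\cdot)=V$ and
\[
V^\sharp=\sum|a_1F|^2+g_X\sum a_2|F|^2,\quad
V^\sharp(T,\cdot)=\sum|a_3F|^2-g_T\sum|a_4F|^2,\quad
\mathcal LV^\sharp=0 .
\]
Use Lemma~\ref{lem:approx}(a) to replace each term of $V^\sharp$ and each of
$a_1F$, $a_2|F|^2$, $a_3F$, $a_4F$ by a polynomial of degree at most $k/4$,
real when the function is real. Let $\tilde v$ be the approximation of
$V^\sharp$. The number of terms and their suprema are moderate. So the three
identities hold for the polynomials up to residuals of degree at most $k$ that
are negligible on $[0,T]\times\bar X$.

Since $T-t=((T-t)^2+\theta)/T$, Lemma~\ref{lem:absorb} shows that
$v=\tilde v+\varepsilon(1+T-t)$ satisfies~(\ref{cv}) for a suitable negligible
$\varepsilon>0$.
\end{proof}

We can now assemble the feasible pair.

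\begin{theorem}\label{thm:dual}
The optimal value satisfies
\[
d_k^*\le\lambda(X_0^c)+\frac{\pi\,\nu(\partial X_0)}{2k}+C\frac{\log^6k}{k^2}.
\]
\end{theorem}

\begin{proof}
Let $\psi$ and $\varepsilon$ be given by Lemma~\ref{lem:slow} for $F=b-1$. Let
$V$ and $v$ be given by Lemma~\ref{lem:dyn}, with the spherical distances
$\tau_i$ and with $\kappa_i=k-2\ell^3/r_i\ge k/2$. Put
\[
W=\sum_{\rm face}\chi_i^2\,b(\kappa_i\tau_i)+\sum_{\rm outer,\ corner}\chi_i^2 .
\]
On $\bar X$ we have
\begin{equation}\label{diff}
W-1-V=\sum_{\rm face}\chi_i^2\,(b-1-\psi)(\kappa_i\tau_i).
\end{equation}
By Akhiezer's theorem, $b=|F_1|^2$ and $b-1-\psi+\varepsilon=|F_2|^2$, where
$F_1$ and $F_2$ have type at most one and moderate suprema.

Approximate $\chi_iF_1(\kappa_i\tau_i)$ and $\chi_iF_2(\kappa_i\tau_i)$ by
Lemma~\ref{lem:approx}(b), and the outer and corner $\chi_i$ by
Lemma~\ref{lem:approx}(a). This gives sums of squares
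$\sigma_1,\sigma_2\in\R_{2k}[x]$ that differ negligibly on $\bar X$ from $W$
and from~(\ref{diff}), respectively. So the polynomial
$\sigma_1-1-v(0,\cdot)-\sigma_2$ is negligible on $\bar X$. By
Lemma~\ref{lem:absorb}, $w=\sigma_1+\varepsilon'$ satisfies~(\ref{cw}) for a
negligible $\varepsilon'>0$.

It remains to integrate $W-I$. Inner and outer patches contribute nothing, and
the corner patches together contribute $O(r_*^2)$. On a face patch,
$R=\chi_i^2J$ satisfies $|R(y,\tau)-R(y,0)|\le C\min\{1,|\tau|/r_i\}$.
By~(\ref{beur}),
\[
\int R\,\big(b(\kappa_i\tau)-H(\tau)\big)\,d\tau
=\frac{\pi R(y,0)}{2\kappa_i}+O\Big(\frac{\ell}{r_ik^2}\Big)
=\frac{\pi R(y,0)}{2k}+O\Big(\frac{\ell^3}{r_ik^2}\Big).
\]
Integrating over $y$ and summing with~(\ref{count}) completes the proof.
\end{proof}

\section{Convergence rates}

The terms of order $1/k$ in the two bounds are equal. Their cancellation gives
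our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and put $\eta_k=k^{-2}\log^6k$. Then
\[
d_k^*=\lambda(X_0^c)+\frac{\pi\,\nu(\partial X_0)}{2k}+O(\eta_k),
\]
and every pair $(v,w)$ feasible at order $k$ satisfies
\[
\lambda\big(X_0\setminus\{w<1\}\big)\le
C\Big(\int_Xw\,d\lambda-d_k^*+\eta_k\Big).
\]
In particular, if $w_k$ is optimal, or optimal to within $\eta_k$, then
$\|w_k-I\|_{L^1(X)}$ is exactly of order $1/k$, while
$\lambda(X_0\setminus\{w_k<1\})=O(\eta_k)$. If every point of $\partial X_0$
has a single contact, all this holds with $\eta_k=k^{-2}\log^3k$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:primal} applies to every feasible $w$. Together with
Theorem~\ref{thm:dual} it gives the expansion of $d_k^*$. Subtracting the two
bounds gives the estimate of $\lambda(E(w))$.

With single contacts, $Z$ is empty. There are then no corner patches and the
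sum in~(\ref{count}) is bounded, so both remainders are $O(\ell^3/k^2)$.
\end{proof}

\section{Examples}

In this section we first determine the optimal solutions asymptotically for a
linear system. We then return to the examples of~\cite{khj}.

\subsection{Stable linear dynamics}

Consider
\begin{equation}\label{lin}
\dot x=-x,\qquad g_T(x)=\tfrac9{25}e^{-2T}-|x|^2,
\end{equation}
with any $T>0$. The ROA is the ball $\{|x|<3/5\}$, and Assumption~\ref{ass}
holds with single contacts. The optimal $w$ oscillates along the normals to
$\partial X_0$, with size of order $k^{-2}$ away from the boundary. All these
normals meet at the origin, where the oscillations are amplified.

\begin{theorem}\label{thm:holes}
Consider~(\ref{lin}) with $n\ge3$. There are $p,c>0$ and a set of orders $k$ of
positive density such that every feasible pair with
$\int_Xw\,d\lambda\le d_k^*+k^{-p}$ has the following properties.
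\begin{itemize}
\item[(a)] $w(0)>1$ and $w(0)\ge ck^{n-3}$. In particular, the inner
approximation does not contain the equilibrium.
\item[(b)] If $n\ge4$, then $\lambda(X_0\setminus\{w<1\})\ge ck^{-2n/(n-1)}$,
and $\{x\in X:w(x)<1\}$ has at least $ck^{(n-3)/(n-1)}$ connected components.
\end{itemize}
Consequently, no bound $O(k^{-\alpha})$ with $\alpha>2$ on the volume error
holds under Assumption~\ref{ass} in all dimensions.
\end{theorem}

\begin{proof}
We study the best radial majorant $q(|x|^2)$ of $I$ and then show that $w$ is
uniformly close to it.

\emph{Step 1: the orders.} Write $s=|x|^2=\sin^2\phi$ and
$s_0=9/25=\sin^2\phi_0$, and let $k=2m$. The orthonormal polynomials for
$s^{n/2-1}ds$ on $[0,1]$ are
\[
p_j(s)=\sqrt{2j+n/2}\;P_j^{(n/2-1,0)}(1-2s),
\]
where $P_j^{(\cdot,\cdot)}$ is the Jacobi polynomial. They are bounded by $k^C$
on $[0,1]$ for $j\le m+1$, and
\begin{equation}\label{ends}
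p_j(0)=\sqrt{2j+n/2}\,\binom{j+n/2-1}{j},\qquad p_j(1)=(-1)^j\sqrt{2j+n/2}.
\end{equation}
By \cite[Theorem~8.21.13]{szego}, for $1/j\le\phi\le\pi/3$,
\begin{equation}\label{darb}
p_j(s)=A(\phi)\Big(\cos\big((2j+\tfrac n2)\phi-\tfrac{(n-1)\pi}4\big)
+O\big(\tfrac1{j\phi}\big)\Big),\quad
A(\phi)=\Big(\frac{2/\pi}{\sin^{n-1}\phi\,\cos\phi}\Big)^{1/2}.
\end{equation}
Put $\Theta(\phi)=(2m+1+\frac n2)\phi-\frac{(n-1)\pi}4$,
$\Theta_0=\Theta(\phi_0)$ and $A_0=A(\phi_0)$. We use the large orders for
which
\[
\Theta_0\in[\pi/3,\,5\pi/12]\pmod\pi .
\]
They have positive density by Weyl's theorem, since $\phi_0/\pi$ is irrational.
For these orders $\sin^2\Theta_0\ge\frac34$, and
\begin{align}
p_m(s_0)-p_{m+1}(s_0)&=2A_0\sin\Theta_0\sin\phi_0+o(1),\label{pdiff}\\
p_m(s_0)^2-p_{m+1}(s_0)^2&=A_0^2\sin2\Theta_0\sin2\phi_0+o(1)\ge c.\nonumber
\end{align}
Hence $\gamma=p_{m+1}(s_0)/p_m(s_0)$ satisfies $|\gamma|\le1-c$.

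\emph{Step 2: the radial majorant.} The ratio $p_{m+1}/p_m$ decreases between
its poles. By~(\ref{ends}), it exceeds $1$ at $0$ and is below $-1$ at $1$. So
the zeros $s_0,s_1,\dots,s_m$ of $p_{m+1}-\gamma p_m$, called nodes, all lie in
$(0,1)$. This polynomial has modulus at least $c$ at both endpoints. By
Markov's inequality, the nodes are at distance at least $k^{-C}$ from them.

Let $K(s,s')=\sum_{j\le m}p_j(s)p_j(s')$. We use the following classical facts
\cite[Chapter~I]{freud}. The nodes carry a quadrature formula with weights
$1/K(s_j,s_j)$ that is exact in degree $2m$. Their Lagrange polynomials are
$L_j=K(\cdot,s_j)/K(s_j,s_j)$. The polynomial $q$ of degree at most $2m$ with
$q(s_j)=H(s_j-s_0)$ for all $j$ and $q'(s_j)=0$ for $j\ne0$ satisfies the
Chebyshev--Markov--Stieltjes inequalities
\begin{equation}\label{cms}
H(s-s_0)\le q(s)\le H(s-s_0)+L_0(s)^2\qquad(s\in\R).
\end{equation}
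The weights are at least $k^{-C}$, and $|L_j|\le k^C$ on $[0,1]$. By Markov's
inequality, the nodes are $k^{-C}$-separated.

\emph{Step 3: the size of $q$.} Put $\kappa=m/\sqrt{s_0(1-s_0)}\le2k$.
Summing~(\ref{darb}) shows that $K(s_0,s_0)\sim mA_0^2/2$, that $L_0$ is
uniformly bounded on a fixed interval around $s_0$, and that
\[
L_0(s_0+z/\kappa)\to\sin z/z\qquad(z\in\R).
\]
Bernstein's growth estimate gives $|L_0(s_0+z/\kappa)|\le Ce^{C|z|}$, so the
convergence is locally uniform in $\mathbb C$. In particular, $L_0$ has a zero
within $4/\kappa$ of $s_0$. All its zeros are real, and therefore
\begin{equation}\label{dom}
|L_0(s_0+iy/\kappa)|^2\ge1+y^2/16\qquad(y\in\R).
\end{equation}

The rational function $q/((s-s_0)L_0^2)$ vanishes at infinity. By the
interpolation conditions, it is the sum of the principal parts of
$1/((s-s_0)L_0^2)$ at the nodes $s_j\ge s_0$. For $s=s_0-z/\kappa$ with $z>0$
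this gives
\begin{align*}
\frac{q(s)}{L_0(s)^2}
&=\sum_{s_j\ge s_0}\mathop{\rm Res}_{\zeta=s_j}
\frac{s_0-s}{(\zeta-s)(\zeta-s_0)L_0(\zeta)^2}\\
&=\frac12-\frac1\pi\int_0^\infty
\mathrm{Im}\,\frac{z}{(z+iy)\,L_0(s_0+iy/\kappa)^2}\,\frac{dy}y .
\end{align*}
Here we integrated along $\mathrm{Re}\,\zeta=s_0$, and $\frac12$ is half the
residue at $s_0$. By~(\ref{dom}) and locally uniform convergence,
\begin{equation}\label{ratio}
\frac{q(s)}{L_0(s)^2}=\frac12+\frac1\pi\int_0^\infty
\frac z{z^2+y^2}\,\frac{y^2}{\sinh^2y}\,dy+o(1),
\end{equation}
uniformly for $z$ bounded away from zero.

\emph{Step 4: $q$ is almost feasible.} Let $F(z)=q(s_0+z/\kappa)-1$, so that
$F(0)=0$ and $F\ge H-1$. By~(\ref{cms}), $q$ is uniformly bounded on a fixed
interval around $s_0$. Bernstein's inequality gives $|F'|,|F''|\le C$ on
$[-1,1]$.

If $y^2/\sinh^2y$ is replaced by one, the main term of~(\ref{ratio}) equals
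one. Hence $F(-z)\le-cz+o(1)$ for each $z\in(0,1]$. Taking $z$ small shows that
$F'(0)\ge c/2$. So Lemma~\ref{lem:slow} applies to $F$.

Apply Lemma~\ref{lem:dyn} with the resulting $\psi$, with $\kappa_i=\kappa$ and
with $\tau_i=|x|^2-s_0$. There are no corner patches, and comparison patch by
patch gives $V\le q(|x|^2)-1+\varepsilon$ on $\bar X$. We obtain $v$
satisfying~(\ref{cv}) with $v(0,x)\le q(|x|^2)-1+\varepsilon'$ on $\bar X$,
where $\varepsilon'\ge0$ is negligible. Both properties survive averaging over
the orthogonal group, so we may take $v$ radial in $x$.

Now $q+\varepsilon'$ and $q+\varepsilon'-1-v(0,\cdot)$ are polynomials in $s$
of degree at most $2m$ that are nonnegative on $[0,1]$. By the Markov--Luk\'acs
theorem and $s(1-s)=|x|^2g_X$, they lie in $Q_k(g_X)$. Thus
\begin{equation}\label{close}
d_k^*\le\int_Xq(|x|^2)\,d\lambda+\varepsilon'\lambda(X).
\end{equation}

\emph{Step 5: $w$ is close to $q$.} In this step $C$ does not depend on $p$.
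The mean of $w$ over the sphere $|x|^2=s$ is a polynomial $\bar w(s)$ of degree
at most $2m$. By~(\ref{close}) and exactness of the quadrature,
\[
\sum_j\frac{\bar w(s_j)-q(s_j)}{K(s_j,s_j)}\le Ck^{-p}.
\]
On the sphere $|x|^2=s_j$ we have $w\ge I=q(s_j)$. So $w-q(s_j)$ is nonnegative
there, with mean at most $k^{C-p}$ and Lipschitz constant at most $k^C$. It is
therefore at most $k^{C-p/n}$ on that sphere. For $j\ne0$ it stays nonnegative
within distance $k^{-C}$ of the sphere, and its second derivatives are at most
$k^C$. Hence its radial derivative on the sphere has modulus at most
$k^{C-p/(2n)}$.

For a unit vector $\xi$, write $w(r\xi)-q(r^2)=e_0(r^2)+re_1(r^2)$, where $e_0$
and $e_1$ have degree at most $2m$. Using $r=\pm\sqrt{s_j}$, we find that their
values at all nodes, and their derivatives at the nodes $s_j\ne s_0$, are
$O(k^{C-p/(2n)})$. These $2m+1$ data determine them. The fundamental
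polynomials of this interpolation problem are $L_0^2$ and, for $j\ne0$, the
products of $L_j^2/(s-s_0)$ with linear polynomials whose coefficients are at
most $k^C$. All are bounded by $k^C$ on $[0,1]$. For $p$ large enough it
follows that
\begin{equation}\label{unif}
|w(x)-q(|x|^2)|\le1/k\qquad(x\in\bar X).
\end{equation}

\emph{Step 6: the holes.} The Christoffel--Darboux formula reads
\[
K(s,s_0)=\big(\tfrac14+o(1)\big)\,
\frac{p_{m+1}(s)p_m(s_0)-p_m(s)p_{m+1}(s_0)}{s_0-s}.
\]
With~(\ref{ends}) and~(\ref{pdiff}) it gives
$L_0(0)\sim p_m(0)\sin\Theta_0/(mA_0\sin\phi_0)$. By~(\ref{ratio}),
$q=(\frac12+o(1))L_0^2$ on $[0,s_0/2]$. Therefore
\[
q(0)\sim\frac{\pi\cos\phi_0\,\sin^2\Theta_0}{2\,\Gamma(n/2)^2}\,
(m\sin\phi_0)^{n-3}.
\]
For $n=3$ the right-hand side is $\frac85\sin^2\Theta_0\ge\frac65$. For $n\ge4$
it is of order $k^{n-3}$. With~(\ref{unif}), this proves (a).

For $n\ge4$ let $\phi_1=c_1m^{-2/(n-1)}$, so that $\phi_1\to0$ and
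$m\phi_1\to\infty$. On $[\phi_1/2,\phi_1]$, the Christoffel--Darboux formula
and~(\ref{darb}) give
\[
L_0(s)=\frac{A(\phi)\sin\Theta_0}{mA_0\sin\phi_0}\,
\big(\cos\Theta(\phi)+o(1)\big).
\]
If the constant $c_1$ is small, then $q\ge2$, and hence $w>1$, wherever
$|\cos\Theta(\phi)|\ge\frac12$ in this range. These points form at least
$cm\phi_1$ concentric shells of total volume at least $c\phi_1^n$. Between two
consecutive shells $L_0$ changes sign, so there is a sphere on which $q=0$ and
$w<1$. This proves (b).

The last assertion follows because $2n/(n-1)\to2$ as $n\to\infty$.
\end{proof}

\subsection{Cubic dynamics and Van der Pol oscillator}

The scalar cubic example of~\cite{khj}, with its intervals described by
quadratic polynomials, satisfies Assumption~\ref{ass} with single contacts. Its
volume error is therefore $O(k^{-2}\log^3k)$. Multiplying the relative errors
in Table~1 of~\cite{khj} by the square of the degree gives $29$, $26$, $28$ and
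$36$. For the Van der Pol oscillator, for which we have not verified the
assumption, Table~2 gives $15$, $12$, $9$ and $10$. These figures are
consistent with a quadratic rate, although the degrees are too low to test an
asymptotic statement.

\subsection{Separate degrees}

Section~7.3 of~\cite{khj} proposes giving $v$ a higher degree than $w$.
Theorems~\ref{thm:main} and~\ref{thm:holes} remain true if $\deg w\le2k$ while
$v$ and the multipliers are allowed any larger degree. Indeed, our feasible
pairs stay feasible, and Theorem~\ref{thm:primal} and Step~5 use feasibility
only through $w\ge I$. So raising the degree of $v$ alone neither changes the
leading term of the $L^1$ error nor removes the holes.

\section{Conclusion}

Under Assumption~\ref{ass}, the sets computed by the hierarchy of~\cite{khj}
converge quadratically up to logarithms, although its optimal values converge
only like $1/k$. The objective thus understates the accuracy of the method in
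volume. Accuracy in volume, however, guarantees neither the correct topology
nor that a given state is certified at all large orders. This can fail even for
a globally stable equilibrium.

Some questions remain. We do not claim that the logarithmic factors are
necessary, and in a fixed dimension $n\ge4$ the worst-case exponent is only
located between $2$ and $2n/(n-1)$. The proof uses the spherical geometry of
polynomials on a ball, so other constraint sets need a substitute for the great
circles. Regions of attraction that reach the boundary of $X$ or have cusps are
not covered either.

\end{document}
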